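# Sharp bounds for VC dimensions of unions with finite sets, and for ε-nets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find, to first order, the largest VC dimension of a class formed by adjoining at most $u$ points to the members of a class of VC dimension $k$, as $k\to\infty$ with $u$ of the same order as $k$. The same method gives the exact asymptotics, as $k\to\infty$, of the worst-case size of an $\varepsilon$-net and of the sample size needed to obtain one at random, uniformly for $\varepsilon$ bounded away from $1$. We also show that for large $k$ the pairwise unions of members of a class of dimension at most $k$ can have dimension larger than $7.29k$.

*AMS subject classifications:* Primary 60C05; secondary 05D40, 68Q32.

*Keywords and phrases:* Vapnik–Chervonenkis class, combining classes, ε-net, covering code, sharp inequality.

## 1. Introduction and main results

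Let $\mathcal C$ be a nonempty family of subsets of $\mathcal X$. Its traces on a finite set $W$ are the sets $C\cap W$ with $C\in\mathcal C$, and $W$ is *shattered* when all its subsets are traces. The supremum of the sizes of shattered sets is the *VC dimension* $V(\mathcal C)$. If $V(\mathcal C)\le k$, then by Sauer's lemma [12] the number of traces on an $N$-point set is at most ${}_NC_{\le k}\equiv\sum_{j\le k}\binom Nj$. We write $[N]=\{1,\dots,N\}$ and use natural logarithms.

For two classes put
$$\mathcal C\sqcup\mathcal D\equiv\{C\cup D:C\in\mathcal C,\ D\in\mathcal D\},$$
and define $\sqcap$ in the same way with intersections. Dudley [5] introduced the maximum $S(k,u)$ of $V(\mathcal C\sqcup\mathcal D)$ over classes of dimensions $k$ and $u$, and proved
$$S(k,u)\le T(k,u)\equiv\sup\{N:\ {}_NC_{\le k}\;{}_NC_{\le u}\ge 2^N\}. \tag{1.1}$$
Van der Vaart and Wellner [15] made this bound explicit and extended it to $m$ classes. For classes of a common dimension $k\ge5$, the resulting order $km\log m$ is correct, by Eisenstat and Angluin [7]; see [4] for half-spaces. These results do not give the correct constant when $m$ is fixed. Dudley's inequality $S(1,k)\le2k+1$ (see [6]) shows that counting need not be the best method.

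Here we solve the problem to first order when the second class is $\mathcal F_u$, the class of all sets with at most $u$ points, and $u$ is comparable to $k$. Let
$$U(k,u)\equiv\max\{V(\mathcal C\sqcup\mathcal F_u):V(\mathcal C)\le k\}.$$
Then $k+u\le U(k,u)\le S(k,u)$. In the language of [3], $U(k,u)$ is the greatest length of an asymmetric covering code of radius $u$ and VC dimension at most $k$. The related question for minimum distance is studied in [10].

**Theorem 1.1.** *For all integers $k,u\ge1$,*
$$U(k,u)\le B(k,u)\equiv\inf_{0<s,t<1}\ \frac{k\log(1/s)+u\log(1/(1-t))}{\log(1+t)-\log(1+st)}. \tag{1.2}$$
*For each $A\ge1$ there is a constant $c_A$ such that, if $k\ge2$ and $k/A\le u\le Ak$, then*
$$U(k,u)\ge B(k,u)-c_Ak^{2/3}\log k. \tag{1.3}$$

**Corollary 1.1.** *Let $V(\mathcal C_j)\le V_j$ for $j=1,\dots,m$, where $m\ge2$ and $V_j\ge1$. If $\mathcal C_2,\dots,\mathcal C_m$ are closed under taking subsets, then*
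$$V\big(\sqcup_{j=1}^m\mathcal C_j\big)\le B(V_1,V_2+\dots+V_m).$$
*The same bound holds for $\sqcap_{j=1}^m\mathcal C_j$ if they are closed under taking supersets. Both bounds are asymptotically attained when $V_1\to\infty$ and $V_2+\dots+V_m$ is of the same order as $V_1$.*

The class $\mathcal C\sqcup\mathcal F_u$ shatters $[N]$ exactly when every $Z\subset[N]$ is disjoint from a trace of $\mathcal C$ with at least $N-|Z|-u$ points. This ties the problem to $\varepsilon$-nets. Given a probability measure $P$, an *$\varepsilon$-net* is a set meeting every $C\in\mathcal C$ with $P(C)\ge\varepsilon$. In the following definitions $P$ is arbitrary, and $\mathcal C$ ranges over countable classes of measurable sets with $V(\mathcal C)\le k$.

- $f(k,\varepsilon)$ is the least $n$ such that an $\varepsilon$-net of at most $n$ points always exists.
- $p(k,n,\varepsilon)$ is the supremum of the probability that $n$ independent observations from $P$ fail to form an $\varepsilon$-net.
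- $n^*(k,\varepsilon,\delta)$ is the least $n$ with $p(k,n,\varepsilon)<\delta$.

Upper bounds for these quantities rest on the double sampling argument of [16]; see [9], [2], [11] and [13]. The order of magnitude of $n^*$ is known; see [1] for the lower bound. Komlós, Pach and Woeginger [11] showed that, for fixed $k\ge2$ and $\varepsilon\to0$, the ratio $\varepsilon f(k,\varepsilon)/\log(1/\varepsilon)$ lies asymptotically between $k-2+2/(k+2)$ and $k$. To our knowledge the limit of $f(k,\varepsilon)/k$ has not been determined for any fixed $\varepsilon\in(0,1)$.

For $x>1$ let
$$G(x)\equiv x\log x-(x-1)\log(x-1),\qquad \phi_\varepsilon(x)\equiv(x-1)\log\frac1{1-\varepsilon}-G(x).$$
For $\gamma\ge0$ the equation $\phi_\varepsilon(x)=\gamma$ has exactly one solution $x>1$, as we check below. Call it $\tau(\varepsilon,\gamma)$.

**Theorem 1.2.** *For $n\ge k\ge1$ and $0<\varepsilon<1$,*
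$$p(k,n,\varepsilon)\le(k+1)\big(6\sqrt{n\varepsilon}+2\big)\binom nk(1-\varepsilon)^{n-k}. \tag{1.4}$$
*Fix $\varepsilon_0\in(0,1)$. As $k\to\infty$, uniformly in $0<\varepsilon\le\varepsilon_0$ and $0<\delta\le1$,*
$$\frac{f(k,\varepsilon)}{k\,\tau(\varepsilon,0)}\to1,\qquad \frac{n^*(k,\varepsilon,\delta)}{k\,\tau\big(\varepsilon,k^{-1}\log(1/\delta)\big)}\to1. \tag{1.5}$$

The expression $\binom nk(1-\varepsilon)^{n-k}$ is familiar from the bound of Littlestone and Warmuth for rules determined by $k$ of the observations; see [8]. By (1.4) it applies, up to a polynomial factor, to all members of an arbitrary class of dimension $k$ at once. By (1.5) the sample size it gives is asymptotically optimal.

The construction behind these theorems also applies to unrestricted unions. Let $\sigma\doteq7.298$ be the solution in $(4,\infty)$ of $G(x)+G(x/2)=x\log2$.

**Theorem 1.3.** *There are classes $\mathcal C_k$ with $V(\mathcal C_k)\le k$ and*
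$$\liminf_{k\to\infty}V(\mathcal C_k\sqcup\mathcal C_k)/k\ge\sigma.$$
*In particular, $S(k,k)>7.29k$ for all large $k$.*

A single finite problem underlies Theorems 1.1 and 1.2. Let $1\le k\le z$, $w\ge0$ and $z+w\le N$. Given a class on $[N]$, consider the proportion of $z$-subsets of $[N]$ that are disjoint from some member of size at least $w$. Let $\rho(N,k,z,w)$ be its maximum over classes of dimension at most $k$, and put
$$\Psi_k\equiv\binom zk\frac{\binom{N-z}{w}}{\binom{N-k}{w}}=\frac{\binom Nk\binom{N-w-k}{z-k}}{\binom Nz}. \tag{1.6}$$

**Proposition 1.1.** *If $k$ exceeds an absolute constant, then*
$$\min\big\{1,\ N^{-10k^{2/3}}\Psi_k\big\}\le\rho(N,k,z,w)\le(N+1)^2\Psi_k .$$

The proofs use the standard estimate
$$\frac1{n+1}\le\binom nj\Big(\frac jn\Big)^j\Big(1-\frac jn\Big)^{n-j}\le1, \tag{1.7}$$
with $0^0=1$, and three lemmas. The first is a variant of double sampling in which the additional points are required to fall inside the set that was missed. It can also be read as the data processing inequality for the maximum likelihood sum of Shtarkov [14].

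**Lemma 1.1.** *Let $\mathcal C$ be a class on $[N]$ with $V(\mathcal C)\le k$. For each $X\subset[N]$ containing a member of $\mathcal C$, let $d(X)=\min\{|X\setminus C|:C\in\mathcal C,\ C\subset X\}$. Summing over these $X$, we have for $0<t\le1$*
$$\sum_X t^{N-|X|}(1-t)^{d(X)}\le\sum_{j\le k}\binom Njt^j .$$

*Proof.* Choose a minimizer $C_X$ for each $X$. Form a random set $W$ by retaining the points of $[N]$ independently with probability $t$. The event $W\setminus C_X=[N]\setminus X$ has probability $t^{N-|X|}(1-t)^{d(X)}$. On this event $X$ is determined by $W$ and the trace $C_X\cap W$. Hence the number of these events that occur is at most the number of traces on $W$. By Sauer's lemma, its expectation is at most
$$\sum_{j\le k}\mathbb E\binom{|W|}j=\sum_{j\le k}\binom Njt^j.\qquad\square$$

For the lower bounds we take many random sets, as is done in [11], and allow each of them to be altered at nearly $k$ points. The alterations supply the factor $\binom zk$ in (1.6). The difficulty is that the choice of a set and the choice of an alteration can each account for dimension nearly $k$. A mild restriction on the alterations prevents these two contributions from adding.

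In the next two lemmas $k$ exceeds a suitable absolute constant and $N\ge k$. Set
$$\ell=\lceil k^{1/3}\rceil,\qquad b=\Big\lfloor\frac{k-2\ell^2}{\ell-1}\Big\rfloor,\qquad\kappa=b(\ell-1).$$
Then $1\le b\le2\ell^2$ and $k-3\ell^2\le\kappa\le k-2\ell^2$.

Given a coloring $\chi:[N]\to[b]$, call a set *$\chi$-sparse* if it has at most $\ell-1$ points of each color. If $|K|\le\kappa$ and $\chi$ is uniformly random, then
$$\Pr(K\text{ is }\chi\text{-sparse})\ge(\kappa+1)^{-b}\ge N^{-2\ell^2}. \tag{1.8}$$
To see this, enlarge $K$ to $\kappa$ points. There are at most $(\kappa+1)^b$ vectors of color counts, and the constant vector is the most probable.

For $E\subset H\subset[N]$ let
$$\mathcal D(H,E,\chi)\equiv\{E\,\triangle\,K:\ K\subset H,\ K\text{ is }\chi\text{-sparse}\}.$$
Say that $H$ *nearly contains* $W$ if $|W\setminus H|\le\ell^2$. Call a list $H_1,\dots,H_M$ *good* if every $(k+1)$-subset of $[N]$ is nearly contained in $H_i$ for at most $\ell$ indices $i$.

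**Lemma 1.2.** *If $H_1,\dots,H_M$ is good, then for all sets $E_i\subset H_i$ and all colorings $\chi_i$ the class*
$$\{\emptyset\}\cup\bigcup_{i=1}^M\mathcal D(H_i,E_i,\chi_i)$$
*has VC dimension at most $k$.*

*Proof.* Let $|W|=k+1$, and let $I$ be the set of indices for which $H_i$ nearly contains $W$. We choose successively disjoint sets $Y_i\subset W\cap H_i$, $i\in I$, each consisting of $\ell$ points of a single $\chi_i$-color. At any stage at most $\ell^2$ points have been used. At least $k+1-2\ell^2>b(\ell-1)$ points of $W\cap H_i$ therefore remain, so the choice is possible.

Define
$$F=W\setminus\bigcup_{i\in I}(Y_i\cap E_i).$$
Then $|W\setminus F|\le\ell^2$, and in particular $F\ne\emptyset$. Suppose that $F=(E_i\triangle K)\cap W$ for some $i$ and some $\chi_i$-sparse $K\subset H_i$. Then $F\subset H_i$, so $i\in I$. But $F$ and $E_i$ disagree at every point of $Y_i$. Thus $Y_i\subset K$, contrary to sparseness. So $F$ is not a trace, and $W$ is not shattered. $\square$

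For $\kappa\le h\le N$ let $Q(h)=\binom N\kappa/\binom h\kappa$. A uniformly random $h$-set $H$ contains a given set of at least $\kappa$ points with probability at most $1/Q(h)$. Hence, for a $(k+1)$-set $W\subset[N]$,
$$\Pr(H\text{ nearly contains }W)\le\binom{k+1}{\ell^2}\frac1{Q(h)}\le\frac{N^{\ell^2}}{Q(h)}. \tag{1.9}$$
Suppose that to each such $W$ we attach independent events whose probabilities sum to at most $N^{-\ell^2}$. Then the probability that more than $\ell$ of them occur for some $W$ is at most
$$N^{k+1}N^{-\ell^2(\ell+1)}\le N^{1-\ell^2}\le1/8. \tag{1.10}$$

Finally, let $q(z,h)=\Pr(|Z\cap H|\le\kappa)$, where $Z$ is a fixed $z$-set. Say that a class $\mathcal C$ *serves* $(Z,h)$ if there is an $h$-set $H$ with $|H\cap Z|\le\kappa$ and $H\setminus Z\in\mathcal C$.

**Lemma 1.3.** *In both statements, $0\le z\le N$ and $\kappa\le h\le N$.*

(i) *There is a class $\mathcal C^*$ on $[N]$, with $\emptyset\in\mathcal C^*$ and $V(\mathcal C^*)\le k$, that serves every pair $(Z,h)$ with $Q(h)\,q(|Z|,h)\ge N^{5\ell^2}$.*

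(ii) *For each $z$ and $h$ there is a class of dimension at most $k$, containing $\emptyset$, that serves $(Z,h)$ for a proportion at least $\min\{1,N^{-6\ell^2}Q(h)q(z,h)\}$ of the $z$-sets $Z$.*

*Proof.* For each $h$ take $M_h=\lfloor Q(h)N^{-2\ell^2-1}\rfloor$ uniformly random $h$-sets $H_i$, each with a uniformly random coloring $\chi_i$. Make all choices independently. There are at most $N$ values of $h$, so by (1.9) and (1.10) the whole list is good with probability at least $7/8$.

Consider the class of Lemma 1.2 with $E_i=H_i$. It serves $(Z,h)$ as soon as $Z\cap H_i$ is $\chi_i$-sparse for one of the $M_h$ sets of size $h$. In that case we call $i$ *successful* for $Z$. The probability $\pi=\pi(z,h)$ that a given index is successful is at least $q(z,h)N^{-2\ell^2}$, by (1.8). Thus, when $M_h\ge1$,
$$M_h\pi\ge\tfrac12N^{-4\ell^2-1}Q(h)q(z,h). \tag{1.11}$$

For a pair as in (i) we have $M_h\ge1$ and $M_h\pi\ge3N$. The probability that some such pair has no successful index is at most $N2^Ne^{-3N}<1/2$. This proves (i).

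For (ii), write $Q=Q(h)$ and $q=q(z,h)$. By (i) we may assume $Qq<N^{5\ell^2}$, so that the required proportion is below $1/2$. If $M_h=0$, fix one $h$-set $H$ and use $\{\emptyset\}\cup\{H\setminus K:|K|\le\kappa\}$. This class has dimension at most $\kappa+1\le k$, and it serves a proportion at least $q\ge N^{-2\ell^2-1}Qq$.

If $M_h\ge1$, consider the proportion of $z$-sets that have a successful index among those of size $h$. Let $Y$ be its conditional expectation given all the $H_i$. By symmetry, each single index is successful for a proportion whose conditional expectation is exactly $\pi$. Hence $Y\le y\equiv\min\{1,M_h\pi\}$. On the other hand,
$$\mathbb EY=1-(1-\pi)^{M_h}\ge(1-e^{-1})y.$$
The contribution of good lists to this expectation is at least $(1-e^{-1}-1/8)y\ge y/2$. So some good list, with some choice of colorings, serves a proportion at least $y/2$. Now use (1.11). $\square$

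*Proof of Proposition 1.1.* For the lower bound take $h=w+\kappa$. If $(Z,h)$ is served, then $Z$ is disjoint from a member of size at least $w$. Keeping only the event $|Z\cap H|=\kappa$ in the definition of $q$, we find
$$Q(h)q(z,h)\ge\frac{\binom N\kappa}{\binom h\kappa}\cdot\frac{\binom z\kappa\binom{N-z}w}{\binom Nh}=\Psi_\kappa\ge N^{-3\ell^2}\Psi_k. \tag{1.12}$$
The last step holds because the second expression in (1.6) gives $\Psi_{j-1}\ge\Psi_j/N$. Since $9\ell^2\le10k^{2/3}$ for large $k$, the lower bound follows from Lemma 1.3(ii).

The upper bound is trivial if $z=k$, when $\Psi_k=1$. Otherwise put $v=z-k$, $u=N-z-w$, $t=v/(v+u)$ and $a_j=\binom Njt^j$. We claim that
$$\rho\,a_z(1-t)^u\le(k+1)a_k .$$
If $a_k=\max_{j\le k}a_j$, this follows from Lemma 1.1. If not, the unimodality of $(a_j)$ gives $a_z\le a_k$, and the claim follows from $\rho\le1$. By (1.7), $t^{-v}(1-t)^{-u}\le(N+1)\binom{v+u}v$, and the upper bound follows. $\square$

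*Proof of Theorem 1.1.* Suppose that $\mathcal C\sqcup\mathcal F_u$ shatters an $N$-point set. Apply Lemma 1.1 to the traces of $\mathcal C$ on that set. Since $d(X)\le u$ for every $X$, we have for $0<s,t<1$
$$(1+t)^N(1-t)^u\le\sum_{j\le k}\binom Njt^j\le s^{-k}(1+st)^N .$$
Taking logarithms gives (1.2).

To prove (1.3) we may assume that $k$ is large in terms of $A$. Write $B=B(k,u)$. The choice $s=t=1/2$ shows that $B\le4(k+u)$. Let
$$\theta=c\,k^{-1/3}\log k,\qquad N=\lfloor(1-\theta)B\rfloor,$$
where $c$ will be chosen large in terms of $A$. We may assume $\theta<1$. It suffices to prove $U(k,u)\ge N$, so we may also assume $N>k+u$. Then $k$, $u$ and $N$ are comparable, with constants depending only on $A$.

Let $X\subset[N]$, $Z=[N]\setminus X$ and $z=|Z|$. We must find $C\in\mathcal C^*$ with $C\subset X$ and $|X\setminus C|\le u$. If $|X|\le u$, take $C=\emptyset$.

Suppose next that $z(N-u)/N\le\kappa$, and take $h=N-u$. Markov's inequality gives $q(z,h)\ge1/(\kappa+1)$, while
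$$Q(h)\ge(N/h)^\kappa\ge e^{\kappa u/N}.$$
For large $k$, Lemma 1.3(i) therefore shows that $(Z,h)$ is served. The member $H\setminus Z$ lies in $X$ and omits at most $N-h=u$ of its points.

In the remaining case $w\equiv|X|-u>0$ and $z>\kappa(1+u/N)$. For large $k$ it follows that $z>k$, and that
$$t\equiv\frac{z-k}{z-k+u}$$
is bounded below by a positive constant depending only on $A$. With $a_j=\binom Njt^j$, (1.6) and (1.7) give
$$\Psi_k\ge\frac{a_k}{(N+1)\,a_z\,(1-t)^u}.$$
We claim that
$$\log\Psi_k\ge\theta ut-2\log(N+1). \tag{1.13}$$
If $t\le k/(N-k)$, then $a_z\le a_k$, and (1.13) follows. Otherwise let $s=k/((N-k)t)\in(0,1)$. By (1.7),
$$a_ks^k\ge\frac{(1+st)^N}{N+1},\qquad\text{while}\qquad a_z\le(1+t)^N.$$
Let $\alpha$ and $\beta$ be the numerator and denominator in (1.2) at this pair $(s,t)$. Then $\log\Psi_k\ge\alpha-N\beta-2\log(N+1)$. Since $\beta\le\alpha/B$, we have $\alpha-N\beta\ge\theta\alpha\ge\theta ut$. This proves (1.13).

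For $c$ large enough, (1.13) yields $\Psi_k\ge N^{8\ell^2}$. By (1.12) and Lemma 1.3(i), $X$ contains a member of $\mathcal C^*$ of size at least $w$, as required. $\square$

*Proof of Corollary 1.1.* A class closed under taking subsets shatters every finite subset of each of its members. Hence $\mathcal C_j\subset\mathcal F_{V_j}$ for $j\ge2$, and
$$\sqcup_{j=2}^m\mathcal C_j\subset\mathcal F_{V_2+\dots+V_m},$$
with equality when $\mathcal C_j=\mathcal F_{V_j}$. Apply Theorem 1.1. For intersections, pass to complements. $\square$

*Proof of Theorem 1.2.* Fix $\mathcal C$ and $P$, and let $p$ be the probability that $n$ observations fail to form an $\varepsilon$-net. Draw $n+g$ observations, where $g\ge0$, and fix a set $I$ of $g$ indices. With probability $p$, the observations with indices outside $I$ all miss some member of measure at least $\varepsilon$. Given those observations, the others all fall in the first such member with probability at least $\varepsilon^g$. So with probability at least $p\varepsilon^g$, some member contains exactly the observations indexed by $I$. Summing over $I$ and using Sauer's lemma gives
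$$p\binom{n+g}g\varepsilon^g\le{}_{n+g}C_{\le k}.$$
If $n+g\ge2k$, we deduce
$$p\binom{n+g}g\varepsilon^g\le(k+1)\binom{n+g}k .$$
This also holds if $n+g<2k$, because then $\binom{n+g}{n}\le\binom{n+g}{k}$. With $r=n-k$, it can be rewritten as
$$p\cdot\binom{r+g}{r}(1-\varepsilon)^r\varepsilon^g\le(k+1)\binom nk(1-\varepsilon)^r. \tag{1.14}$$

The sequence $\lfloor(j+1)(1-\varepsilon)\rfloor$, $j\ge0$, starts at $0$, is unbounded, and has increments at most $1$. It therefore equals $r$ at some $j=r+g$ with $g\ge0$. For this $g$, the integer $r$ is a mode of the binomial distribution with parameters $r+g$ and $1-\varepsilon$. The variance of that distribution is at most $(r+1)\varepsilon\le n\varepsilon$. By Chebyshev's inequality, its mass at $r$ is at least $\frac34(4\sqrt{n\varepsilon}+1)^{-1}$. Substituting in (1.14) proves (1.4).

Write $\phi=\phi_\varepsilon$. Differentiation gives
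$$\frac{d}{dx}\,\frac{\phi(x)}{x-1}=\frac{\log x}{(x-1)^2}.$$
Thus $\phi(x)/(x-1)$ increases from $-\infty$ to $\log(1/(1-\varepsilon))$. This shows that $\tau(\varepsilon,\gamma)$ is well defined, and that $\tau(\varepsilon,\gamma)\ge\tau_0\equiv\tau(\varepsilon_0,0)>1$ when $\varepsilon\le\varepsilon_0$. If $1<x<y$ and $\phi(y)\ge0$, integration gives
$$\phi(y)\ge\frac{x-1}{y-1}\,\phi(y)\ge\phi(x)+\frac{y-x}{y-1}\log x\ge\phi(x)+\Big(1-\frac xy\Big)\log x. \tag{1.15}$$
Also, for $n>k$, (1.7) gives
$$\frac{e^{-k\phi(n/k)}}{n+1}\le\binom nk(1-\varepsilon)^{n-k}\le e^{-k\phi(n/k)}. \tag{1.16}$$

Let $\tau=\tau(\varepsilon,k^{-1}\log(1/\delta))$, so that $e^{-k\phi(\tau)}=\delta$. Fix $\eta>0$ so small that $x_0\equiv(1-2\eta)\tau_0>1$. Below, "large $k$" depends only on $\eta$ and $\varepsilon_0$.

For $n=\lceil(1+\eta)\tau k\rceil$, inequalities (1.4), (1.15) and (1.16) give
$$p(k,n,\varepsilon)\le8(k+1)\sqrt{3\tau k}\;\tau^{-k\eta/(1+\eta)}\,\delta .$$
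For large $k$ this is less than $\delta$, uniformly in $\tau\ge\tau_0$. Hence $n^*(k,\varepsilon,\delta)\le n$. Since $f(k,\varepsilon)\le n^*(k,\varepsilon,1)$, both upper bounds in (1.5) follow.

For the lower bounds let $n=\lfloor(1-\eta)\tau k\rfloor$ and $x=n/k$. For large $k$ we have $x\ge x_0$. Apply Proposition 1.1 with
$$N=n^3,\qquad z=n,\qquad w=\lceil\varepsilon N\rceil,$$
which satisfy $z+w\le N$ for large $k$. For $i<n$ we have $w/(N-i)\le\varepsilon+2/n^2$. Therefore, by (1.15) and (1.16), for large $k$
$$\Psi_k=\binom nk\prod_{i=k}^{n-1}\Big(1-\frac w{N-i}\Big)\ge\frac12\binom nk(1-\varepsilon)^{n-k}\ge\frac{\delta\,x^{\eta k}}{2(kx+1)} .$$
Now $N^{10k^{2/3}}=(kx)^{30k^{2/3}}$. It follows that $\rho(N,k,n,w)\ge\delta$ for large $k$, uniformly in $x\ge x_0$.

Take a class attaining this proportion, and let $P$ be uniform on $[N]$. By adding points at random, the set of values of $n$ independent observations can be enlarged to a uniformly distributed $n$-set. Hence $p(k,n,\varepsilon)\ge\delta$. As $p$ is nonincreasing in $n$, we get $n^*(k,\varepsilon,\delta)>n$. When $\delta=1$, every $n$-set is disjoint from a member of measure at least $\varepsilon$, so $f(k,\varepsilon)>n$. Since $\eta$ can be arbitrarily small, (1.5) is proved. $\square$

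*Proof of Theorem 1.3.* The function $G(x)+G(x/2)-x\log2$ is concave, is positive at $4$, and tends to $-\infty$. So $\sigma$ is well defined, and the function is positive on $[4,\sigma)$. Fix $x$ in this interval, and put
$$N=2\lfloor xk/2\rfloor,\qquad M=\big\lfloor\tfrac12Q(N/2)N^{-2\ell^2}\big\rfloor .$$
Since $Q(N/2)\ge2^\kappa$, we have $M\ge1$ for large $k$.

For $i=1,\dots,M$ choose, uniformly and independently, an $(N/2)$-set $H_i$, a subset $E_i$ of $[N]$, and a coloring $\chi_i$. Let $\mathcal C$ consist of all members of the classes
$$\mathcal D(H_i,E_i\cap H_i,\chi_i)\quad\text{and}\quad\mathcal D(H_i^c,E_i\cap H_i^c,\chi_i),\qquad i=1,\dots,M.$$

A $(k+1)$-set $W$ cannot be nearly contained in both $H_i$ and $H_i^c$. The events that one of the two nearly contains $W$ are independent over $i$, and by (1.9) their probabilities sum to at most $N^{-\ell^2}$. By (1.10) and Lemma 1.2, $V(\mathcal C)\le k$ with probability at least $7/8$.

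A set $X\subset[N]$ belongs to $\mathcal C\sqcup\mathcal C$ if, for some $i$, both $(X\triangle E_i)\cap H_i$ and $(X\triangle E_i)\cap H_i^c$ are $\chi_i$-sparse. By (1.8), for a given $i$ this has probability
$$\pi\ge2^{-N}\binom{N/2}{\kappa}^2N^{-4\ell^2}.$$
Consequently, by (1.7),
$$M\pi\ge\tfrac14N^{-6\ell^2}2^{-N}\binom N\kappa\binom{N/2}\kappa=\exp\Big(k\big(G(x)+G(x/2)-x\log2\big)+o(k)\Big).$$
The probability that some $X$ is missing from $\mathcal C\sqcup\mathcal C$ is at most $2^Ne^{-M\pi}$, which tends to $0$. For large $k$ there is thus a class with $V(\mathcal C)\le k$ and $V(\mathcal C\sqcup\mathcal C)=N$. Let $x\uparrow\sigma$. $\square$

We end with three examples.

**Example 1.1.** Take two classes of the same dimension $k$. The explicit bound of [15] is about $9.40k$, and Dudley's bound (1.1) is asymptotically about $9.09k$. Numerically, the infimum in (1.2) is attained near $(s,t)=(0.268,0.626)$, and
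$$U(k,k)/k\to B(1,1)\doteq6.949.$$
Comparison with Theorem 1.3 shows that $\mathcal F_k$ is not an extremal choice for the second class in the definition of $S(k,k)$ when $k$ is large.

**Example 1.2.** Example 1.3 of [15] combines one class of dimension $k$ with $m-1$ classes of dimension one, and obtains a bound of order $(k+m)\log m$. Suppose that we form unions and that each of the small classes is $\mathcal F_1$. Then Corollary 1.1 gives the bound $B(k,m-1)\le3.81(k+m-1)$. The value $B(k,m-1)$ is asymptotically attained when $k\to\infty$ and $m$ is comparable to $k$.

**Example 1.3.** Theorem 1.2 gives $f(k,1/2)/k\to\tau(1/2,0)\doteq4.403$. For small $\varepsilon$ the limit of $f(k,\varepsilon)/k$ has the expansion
$$\tau(\varepsilon,0)=\frac1\varepsilon\Big(\log\frac1\varepsilon+\log\log\frac1\varepsilon+1+o(1)\Big).$$
There is also a statistical reading. Suppose that observations are labeled by an unknown $C_0\in\mathcal C$. The class $\{C\triangle C_0:C\in\mathcal C\}$ has the same dimension as $\mathcal C$, and the classes of Lemma 1.3 contain $\emptyset$, which can serve as $C_0$. So (1.5) gives the exact asymptotics of the worst-case sample size needed to ensure that, with probability exceeding $1-\delta$, every member consistent with the labels has error below $\varepsilon$.

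These results do not determine the asymptotics of $S(k,k)$ for two unrestricted classes. For large $k$, Theorem 1.3 and (1.1) place $S(k,k)/k$ between $7.29$ and $9.09$.
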